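\documentclass{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\pfx}{\operatorname{pfx}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Last}{\mathsf{Last}}
\newcommand{\Path}{\mathsf{Path}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\FP}{\mathcal{F}_P}
\newcommand{\FS}{\mathcal{F}_S}
\newcommand{\FPS}{\mathcal{F}_{P\to S}}
\newcommand{\Sc}{\Sigma_{\mathrm{c}}}
\newcommand{\Su}{\Sigma_{\mathrm{uc}}}
\newcommand{\cf}{\check{f}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\smallskip\noindent\textit{#1}}
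\newcommand{\step}{\par\noindent$\blacktriangleright$~}
\newcommand{\substep}{\par\noindent$\triangleright$~}

\begin{document}
\title{A Short Proof that Supervisor Synthesis for Non-terminating Processes is an Obliging Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Majumdar and Schmuck proved that a fully observed $\omega$-regular plant has a non-conflicting supervisor for an $\omega$-regular specification exactly when player~0 wins an associated obliging game. We prove this theorem from a single equation, which can be solved either for the supervisor or for the strategy. No normal form for strategies is needed. We also replace the external reduction on which their algorithm relies. For a deterministic automaton with a Streett assumption of $l\geq1$ pairs and a Rabin specification of $k$ pairs, we obtain an equivalent Rabin game of polynomial size, and supervisors with memory $l(l+2)(k+l+1)$.
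\end{abstract}

\section{Introduction}\label{sec:intro}

In the \emph{supervisory control} framework of Ramadge and Wonham \cite{RW87}, a plant generates events and a supervisor disables some of them in order to meet a specification. Thistle and Wonham \cite{TW94} carried this framework over to plants that run forever, and Thistle \cite{Thistle95} solved the synthesis problem for arbitrary $\omega$-regular plants and specifications.

A plant of this kind comes with a liveness assumption $A$, and the specification $S$ only has to hold on runs that satisfy $A$. Enforcing $A\Rightarrow S$ is not enough, since a supervisor could achieve this by making $A$ impossible. The supervisor must also be \emph{non-conflicting}: after every finite run of the closed loop, the plant must still have a way to satisfy $A$. Majumdar and Schmuck \cite{MS23} recognized these two demands as the strong and the weak objective of an \emph{obliging game} \cite{CHL10}. Their main theorem \cite[Thm.~V.2]{MS23} says that a supervisor exists if and only if player~0 wins this game.\footnote{Statement numbers refer to the arXiv version of \cite{MS23}.}

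The obstacle in the proof is that a supervisor sees only the states of the plant, while a strategy also sees its own earlier control decisions. One path of the plant therefore lies under many plays. The proof in \cite{MS23} tracks all of them by a set-valued map and establishes three identities for that map. It then introduces \emph{non-ambiguous} strategies, which agree on all plays over the same path, and shows by two inductions that every strategy can be put in this form. Only then are supervisors and strategies compared.

Our main contribution is a proof that has none of these intermediate steps (Sec.~\ref{sec:reduction}). We attach \emph{one} sequence to each path, by writing the supervisor's own decisions between its states, and we ask that supervisor and strategy agree on that sequence. This equation defines either of the two from the other, and one induction gives both directions of the theorem. The proof uses only the definitions.

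To turn the theorem into an algorithm, \cite{MS23} converts a Streett condition into a B\"uchi automaton and a Rabin condition into a parity condition, and then applies a reduction from \cite{CHL10}. Both conversions are exponential, and so is the game graph, which lists all control patterns. In Sec.~\ref{sec:solve} we replace this chain by one Rabin game whose size is polynomial in that of the given Streett/Rabin automaton. The proof of the main theorem does not depend on that section.

\head{Other Related Work:}
We know of no proof of the main theorem besides that of \cite{MS23}. It is folklore that a player can recompute her own past moves from those of her opponent, and this fact also underlies \cite[Prop.~V.4]{MS23}. Our point is that nothing else is required.

Sec.~\ref{sec:solve} builds on several known ideas. Letting player~0 choose moves on behalf of her opponent is due to Chatterjee, Horn and L\"oding \cite{CHL10}. Following a witness play until the opponent leaves it is the basis of the work of Hausmann and Piterman \cite{HP24}, which already improves the bounds of \cite{MS23}. Their certificate games are exponentially large and are solved without being built, and their memory bound grows with the number of states, whereas ours does not. Our requests are a game version of the fair-cycle fixed point of Emerson and Lei \cite{EL86}, and our token acts as a history-deterministic Rabin automaton in the sense of \cite{CCL22}. Supervisors that enable one controllable event at a time are known from directed control \cite{HK08}. For terminating processes, reductions to reactive synthesis are given in \cite{ELTV17,HJP23}.

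\section{Preliminaries}\label{sec:prelim}

\noindent\textit{Formal Languages.}
For a set $K$ of finite or infinite words, $\pfx(K)$ is the set of their finite prefixes. For a prefix-closed set $L$ of finite words, $\lim(L)$ is the set of infinite words whose finite prefixes all lie in $L$. The last letter of a finite word $\nu$ is $\Last(\nu)$, and $\Inf(\pi)$ is the set of letters that occur infinitely often in $\pi$. We write $[a;b]=\{a,\dots,b\}$.

\head{Finite State Machines.}
A (deterministic) \emph{machine} $M=(X,\Sigma,\delta,x_0)$ has a finite state set $X$, a finite alphabet $\Sigma$, a partial transition function $\delta:X\times\Sigma\rightharpoonup X$ and an initial state $x_0$. A \emph{path} is a sequence $x_0x_1\dots$ in which each $x_{t+1}$ equals $\delta(x_t,\sigma)$ for some $\sigma$. The finite and infinite paths form the sets $P(M)$ and $\Po(M)$. The finite and infinite words that $M$ can read form the sets $L(M)$ and $\Lo(M)$, and $\Path(s)$ is the path taken on such a word $s$.

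\head{Acceptance Conditions.}
Let $\Fc$ be a finite set of pairs $\pair{G,R}$ of subsets of $X$. An infinite sequence $\pi$ satisfies $\Fc$ as a \emph{Rabin} condition if, for some pair, $\Inf(\pi)$ meets $G$ and misses $R$. It satisfies $\Fc$ as a \emph{Streett} condition if there is no such pair. Once the reading of $\Fc$ is fixed, $\Po(M,\Fc)$ is the set of infinite paths that satisfy $\Fc$, and $\Lo(M,\Fc)$ is the set of words with such a path. By McNaughton's theorem, every regular $\omega$-language has the form $\Lo(M,\Fc)$ with $\delta$ total and $\Fc$ a Rabin condition, and also with $\delta$ total and $\Fc$ a Streett condition \cite{Thomas97}.

\section{The Supervisor Synthesis Problem}\label{sec:SCT}

The problems in this section are those of \cite{MS23}.

\subsection{Problem Statement}

The alphabet $\Sigma$ is partitioned into controllable events $\Sc$ and uncontrollable events $\Su$. The set of \emph{control patterns} is $\Gamma=\{\gamma\subseteq\Sigma\mid\Su\subseteq\gamma\}$. A \emph{plant} consists of a non-empty\footnote{If $L_P$ is empty, then so is $\Lo_P$, and there is trivially no solution.} prefix-closed regular language $L_P\subseteq\Sigma^*$ and a regular language $\Lo_P\subseteq\Sigma^\omega$ with $\pfx(\Lo_P)\subseteq L_P$. A \emph{string-based supervisor} is a map $f:\Sigma^*\to\Gamma$. We let $L_f$ contain the finite words in which every prefix $s\sigma$ satisfies $\sigma\in f(s)$, and put $\Lo_f=\lim(L_f)$.

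\begin{problem}[String-Based Synthesis]\label{prob:string}
Given a plant and a regular specification $\Lo_S\subseteq\Sigma^\omega$, find, if there is one, a string-based supervisor $f$ with
\begin{subequations}\label{eq:string}
\begin{align}
&\emptyset\neq\Lo_f\cap\Lo_P\subseteq\Lo_S,\\
&L_f\cap L_P\subseteq\pfx(\Lo_f\cap\Lo_P).
\end{align}
\end{subequations}
\end{problem}

\subsection{Automata Representations}\label{sec:real}

\begin{definition}
A \emph{synthesis automaton} $(M,\FP,\FS)$ consists of a machine $M$, a Streett condition $\FP$ and a Rabin condition $\FS$, where no two events lead from the same state to the same state. It \emph{realizes} an input to Problem~\ref{prob:string} if $L(M)=L_P$, $\Lo(M,\FP)=\Lo_P$ and $\Lo(M,\FS)=\Lo_S\cap\Lo(M)$.
\end{definition}

Every input is realized by the product of four components: a machine that reads exactly $L_P$, a total Streett automaton for $\Lo_P$, a total Rabin automaton for $\Lo_S$, and a register that holds the last event. Indeed, only the first component restricts transitions, so the product reads $L_P$ and $\lim(L_P)\supseteq\Lo_P$. The second and third components supply $\FP$ and $\FS$, and the register makes different events lead to different states.

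\subsection{Path-Based Supervisor Synthesis}

A \emph{path-based supervisor} is a map $\cf:P(M)\to\Gamma$. A path is \emph{consistent} with $\cf$ if, for each of its prefixes $\nu x$ with $\nu$ non-empty, some $\sigma\in\cf(\nu)$ satisfies $\delta(\Last(\nu),\sigma)=x$. The finite and infinite consistent paths form the sets $P(M,\cf)$ and $\Po(M,\cf)$.

\begin{problem}[Path-Based Synthesis]\label{prob:path}
Given a synthesis automaton, find, if there is one, a path-based supervisor $\cf$ with
\begin{subequations}\label{eq:path}
\begin{align}
&\emptyset\neq\Po(M,\cf)\cap\Po(M,\FP)\subseteq\Po(M,\FS),\label{eq:path:a}\\
&P(M,\cf)\subseteq\pfx\bigl(\Po(M,\cf)\cap\Po(M,\FP)\bigr).\label{eq:path:b}
\end{align}
\end{subequations}
\end{problem}

The two problems differ only in notation, as stated in \cite[Thm.~III.4]{MS23}.

\begin{lemma}\label{lem:rename}
Let $(M,\FP,\FS)$ realize an input to Problem~\ref{prob:string}. Each of $f$ and $\cf$ can be obtained from the other so that $f(s)=\cf(\Path(s))$ for all $s\in L(M)$. For any such pair, $f$ solves Problem~\ref{prob:string} iff $\cf$ solves Problem~\ref{prob:path}.
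\end{lemma}

\begin{proof}
A path determines its events. So $\Path$ is a bijection from the words of $M$ to its paths and respects prefixes, which gives the first claim. It sends $L_f\cap L_P$, $\Lo_f\cap\Lo(M)$, $\Lo_P$ and $\Lo_S\cap\Lo(M)$ onto $P(M,\cf)$, $\Po(M,\cf)$, $\Po(M,\FP)$ and $\Po(M,\FS)$, respectively. As $\Lo_P\subseteq\Lo(M)$, it turns \eqref{eq:string} into \eqref{eq:path}.
\end{proof}

\section{From Supervisor Synthesis to Games}\label{sec:games}

\subsection{Two-Player Games}

A \emph{game graph} $G=(Q^0,Q^1,\delta^0,\delta^1,q_0)$ has disjoint finite state sets $Q^0$ and $Q^1$ for the two players, successor maps $\delta^i:Q^i\to2^{Q^{1-i}}$, and an initial state $q_0\in Q^0$. A \emph{play} is a finite or infinite sequence that starts in $q_0$ and follows the successor maps. A \emph{strategy} of player~0 is a map $h:q_0(Q^1Q^0)^*\to Q^1$ with $h(\mu)\in\delta^0(\Last(\mu))$.\footnote{Legality of moves is left implicit in \cite{MS23}. Nothing depends on this, because a map satisfying \eqref{eq:game:b} moves legally after every compliant play, and its other values are irrelevant.} A play is \emph{compliant} with $h$ if each strict prefix $\mu$ that ends in $Q^0$ is followed by $h(\mu)$. The finite and infinite compliant plays form the sets $P(G,h)$ and $\Po(G,h)$. The infinite plays that satisfy a condition $\Fc$ form the set $\Po(G,\Fc)$.

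\subsection{The Game of a Synthesis Automaton}

Player~0 announces a control pattern, and player~1 takes a transition that it permits.

\begin{definition}[{\cite[Def.~IV.1]{MS23}}]
The game graph $G(M)$ has $Q^0=X$, $Q^1=X\times\Gamma$, $q_0=x_0$, and
\begin{align*}
\delta^0(x)&=\{x\}\times\Gamma,\\
\delta^1(x,\gamma)&=\{\delta(x,\sigma)\mid\sigma\in\gamma,\ \delta(x,\sigma)\text{ defined}\}.
\end{align*}
\end{definition}

Let $\FPS$ be the set $\FP\cup\FS$, read as a Rabin condition. A sequence satisfies $\FPS$ iff it violates the Streett condition $\FP$ or satisfies the Rabin condition $\FS$. Hence the inclusion in \eqref{eq:path:a} says that every path in $\Po(M,\cf)$ satisfies $\FPS$.

\section{Supervisor Synthesis via Obliging Games}\label{sec:main}

\subsection{Obliging Games}

An \emph{obliging game} $(G,\mathcal S,\mathcal W)$ is a game graph with a strong condition $\mathcal S$ and a weak condition $\mathcal W$ \cite{CHL10}.

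\begin{problem}[Obliging Games]\label{prob:game}
Given $(G,\mathcal S,\mathcal W)$, find, if there is one, a strategy $h$ with
\begin{subequations}\label{eq:game}
\begin{align}
&\Po(G,h)\subseteq\Po(G,\mathcal S),\label{eq:game:a}\\
&P(G,h)\subseteq\pfx\bigl(\Po(G,h)\cap\Po(G,\mathcal W)\bigr).\label{eq:game:b}
\end{align}
\end{subequations}
Such a strategy is called \emph{gracious}.
\end{problem}

\subsection{Formal Reduction}\label{sec:reduction}

We can now state and prove the main theorem of \cite{MS23}.

\begin{theorem}\label{thm:main}
Let $(M,\FP,\FS)$ be a synthesis automaton. Then Problem~\ref{prob:path} has a solution iff player~0 has a gracious strategy in the obliging game $(G(M),\FPS,\FP)$.
\end{theorem}

\begin{proof}
Given a supervisor $\cf$ and a finite or infinite path $\pi=x_0x_1\dots$, let $\widehat\pi$ be obtained by inserting $(x_t,\cf(x_0\dots x_t))$ between any two consecutive states $x_t$ and $x_{t+1}$. Consider the equation
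\begin{equation}\label{eq:link}
h(\widehat\nu)=\bigl(\Last(\nu),\cf(\nu)\bigr)\qquad\text{for all }\nu\in P(M).
\end{equation}
If $\cf$ is given, \eqref{eq:link} defines $h$ on the pairwise distinct sequences $\widehat\nu$, and we choose any legal moves elsewhere. If $h$ is given, \eqref{eq:link} defines $\cf$ by recursion on the length of $\nu$, because $\widehat\nu$ involves $\cf$ only on strict prefixes of $\nu$. It thus suffices to show that, under \eqref{eq:link}, $\cf$ satisfies \eqref{eq:path} iff $h$ satisfies \eqref{eq:game}.

\step\emph{Plays.} Let $\nu$ be consistent and $\widehat\nu$ a compliant play. Then $h$ continues with $(\Last(\nu),\cf(\nu))$, player~1 can answer with exactly those $x$ for which $\nu x$ is a consistent path, and the result is $\widehat{\nu x}$. By induction from $x_0$, the compliant plays that end in $Q^0$ are exactly the $\widehat\nu$ with $\nu\in P(M,\cf)$. Hence the infinite compliant plays are exactly the $\widehat\pi$ with $\pi\in\Po(M,\cf)$.

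\step\emph{Conditions.} The sequences $\pi$ and $\widehat\pi$ visit the same states of $X$ in the same order. So \eqref{eq:game:a} is the inclusion in \eqref{eq:path:a}, and \eqref{eq:game:b} for plays that end in $Q^0$ is \eqref{eq:path:b}. Compliant plays that end in $Q^1$ add nothing to \eqref{eq:game:b}: each has the form $\mu h(\mu)$, and every infinite compliant extension of $\mu$ extends it. Finally, the non-emptiness in \eqref{eq:path:a} is \eqref{eq:path:b} applied to the path $x_0$.
\end{proof}

By Sec.~\ref{sec:real} and Lem.~\ref{lem:rename}, every input to Problem~\ref{prob:string} is therefore equivalent to an obliging game, and \eqref{eq:link} translates solutions in both directions.

\begin{remark}
The argument above takes the place of Lem.~V.3, Def.~V.1, Prop.~V.4 and Prop.~V.5 in \cite{MS23}. It makes no assumption about dead ends in $M$ or in $G(M)$. It also uses neither finiteness of $X$ nor the Rabin/Streett form of the conditions. The theorem thus holds for any two sets of infinite paths as assumption and specification, if a play is judged by its subsequence of states in $X$.
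\end{remark}

\subsection{Example}

Let $\Sc=\{a,b\}$ and $\Su=\{u\}$. From $x_0$, the events $u$, $a$ and $b$ lead to $x_0$, $x_1$ and $x_2$, respectively. From $x_1$ and $x_2$, the event $u$ leads back to $x_0$. The assumption is that $x_1$ recurs, and the specification is that $x_2$ recurs.

Disabling $a$ forever enforces the implication but is conflicting. Enabling $a$ forever admits $(x_0x_1)^\omega$, which violates it. A solution $\cf$ chooses $\{u,a\}$ when $x_1$ and $x_2$ have been visited equally often, and $\{u,b\}$ otherwise. For $\nu=x_0x_1x_0$ we get
\[
\widehat\nu=x_0\,(x_0,\{u,a\})\,x_1\,(x_1,\{u,b\})\,x_0,
\]
and \eqref{eq:link} sets $h(\widehat\nu)=(x_0,\{u,b\})$. Other plays lie over $\nu$, such as $x_0\,(x_0,\Sigma)\,x_1\,(x_1,\Sigma)\,x_0$. The proof never evaluates $h$ on them, which is why $h$ need not be normalized.

\section{Solving the Game}\label{sec:solve}

We now derive the algorithmic consequence of Thm.~\ref{thm:main} without appealing to \cite{CHL10}. The correctness proof uses one classical fact: if player~0 wins a game on a finite graph with a Rabin condition, then she wins it with a \emph{memoryless} strategy, whose moves depend on the current vertex only \cite{Zielonka98}. The players need not alternate in such a game.

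\subsection{A Small Rabin Game}

Let $M$ have $n$ states and $e$ transitions. Let $\FP$ have $l$ pairs and $\FS$ have $k$ pairs, and put $m=l+k$. We assume $l\geq1$, adding $\pair{\emptyset,\emptyset}$ to $\FP$ if necessary. List the pairs of $\FPS$ as $\pair{G_j,R_j}$ for $j\in[1;m]$, with those of $\FP$ first, and put $R_\bot=\emptyset$ and $R_0=X$. Let $\Succ(x)$ be the set of successors of $x$, and let $U(x)$ be the set of those reached by an uncontrollable event.

In the following game, player~0 suggests the next state. At some point she has to promise that, as long as her suggestions are followed, she can lead from any visit of $G_i$ to $R_i$, for every $i\in[1;l]$. Player~1 tests this promise one pair at a time. Progress is recorded by \emph{ticks}, and a visit to $G_j$ earns credit only at a tick.

\begin{definition}\label{def:H}
A \emph{position} of the game $H(M)$ is a triple $(x,r,p)$ of a state $x\in X$, a \emph{request} $r\in\{\bot\}\cup[0;l]$ and a \emph{token} $p\in[0;m]$. The game starts in $(x_0,\bot,0)$. A round from $(x,r,p)$ has three steps.
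\begin{compactenum}
\item Player~0 \emph{suggests} some $y\in\Succ(x)$, and loses if there is none. She may set $p:=j$ for one $j$ with $x\in G_j$. If $r=\bot$, she may \emph{commit} by setting $r:=0$.
\item Player~1 does one of the following.
\begin{compactitem}
\item He \emph{waits}. The next state is $y$.
\item If $r\neq\bot$, he \emph{requests} some $i\in[1;l]$ with $x\in G_i$. The next state is $y$, and $r:=i$.
\item He \emph{overrules} by choosing the next state from $U(x)\setminus\{y\}$, and $r:=\bot$.
\end{compactitem}
\item The round is a \emph{tick} unless player~1 waits and $x\notin R_r$. At a tick, the index $p$ is \emph{paid}, and then $p:=0$.
\end{compactenum}
The states of an infinite play trace a path of $M$. Player~0 wins if some $j\in[1;m]$ is paid infinitely often while this path visits $R_j$ finitely often.
\end{definition}

This is a Rabin game with $m$ pairs and at most $(2n+e)(l+2)(m+1)$ vertices. We use one vertex for each position, one for each outcome $(x,y,r,p)$ of step~1, and a marked copy of each position, through which a tick passes before $p$ is cleared. Pair $j$ consists of the marked copies with $p=j$ and the positions with $x\in R_j$. Positions without a move get a self-loop, which player~0 loses.

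A supervisor has \emph{memory} $C$ if its pattern depends only on the current state and on a variable with $C$ values, which is updated from its old value and the transition just taken.

\begin{theorem}\label{thm:rabin}
Let $(M,\FP,\FS)$ be a synthesis automaton with $l\geq1$ Streett pairs and $m$ pairs in total. Problem~\ref{prob:path} has a solution iff player~0 wins $H(M)$. In that case, there is a solution with memory $l(l+2)(m+1)$ that enables at most one controllable event at a time.
\end{theorem}

\begin{proof}
We prove the two implications in turn.

\step``$\Rightarrow$'': Let $\cf$ be a solution. Player~0 keeps a \emph{witness} $w\in\Po(M,\cf)\cap\Po(M,\FP)$ that extends the path traced so far, and she suggests its next state. She chooses a new witness at the start and whenever she is overruled. This is possible by \eqref{eq:path:b}, since uncontrollable events preserve consistency. When $r=\bot$, she commits as soon as the current and all later states of $w$ lie in $\Inf(w)$.

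For the token, she considers the indices $j$ such that $G_j$ has been visited since the last tick, the current round included. If there are any, she keeps in $p$ one that has been paid least often so far. These counts change only at ticks, so at most she has to replace $p$ by some $j$ with $x\in G_j$, which is a legal move.

Consider a play under this strategy. It is infinite and traces a consistent path $\pi$. By \eqref{eq:path:a}, there is a $j\in[1;m]$ such that $\Inf(\pi)$ meets $G_j$ and misses $R_j$.

\substep\emph{There are infinitely many ticks.} Otherwise player~1 eventually only waits, and $\pi$ is the last witness chosen. Player~0 commits to this witness, so $r$ is eventually a constant in $[0;l]$. If $r\geq1$, it was requested after that commitment. Then $\Inf(\pi)$ meets $G_r$, and it meets $R_r$ because $\pi$ satisfies $\FP$. If $r=0$, it meets $R_r=X$ as well. Every late visit to $R_r$ is a tick, a contradiction.

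\substep\emph{The index $j$ is paid infinitely often.} Suppose it is paid only $N$ times. The first tick at or after a visit to $G_j$ then pays an index in $[1;m]$ that has been paid at most $N$ times before. This can happen at no more than $m(N+1)$ ticks, yet it happens at infinitely many. Hence player~0 wins.

\step``$\Leftarrow$'': Let $g$ be a memoryless winning strategy, and let $V$ be the set of positions reachable under $g$. From a position in $V$, player~0 is never stuck, and every infinite play under $g$ has infinitely many ticks. For $v\in V$, write $v\to v'$ if a round from $v$ in which player~0 follows $g$ and player~1 waits or requests can end in $v'$. We say that a position is in a subset of $X$ if its state is. For $i\in[1;l]$, let $T_i$ be the set of $v\in V$ such that
\begin{center}
$v$ is in $R_i$, \ or \ no $v'$ with $v\to^*v'$ is in $G_i$.
\end{center}

\substep\emph{From every $v\in V$, some $\to$-path leads to $T_i$.} Let player~1 wait until $r\neq\bot$. This happens, since there would otherwise be no further tick. If the position reached is not in $T_i$, follow $\to$ to a position in $G_i$, which keeps $r\neq\bot$. There let player~1 request $i$ and wait from then on. Another tick must come, and it can only come in $R_i$.

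\substep\emph{The supervisor.} It stores $r$, $p$ and a counter $c\in[1;l]$, and it simulates a play of $H(M)$ under $g$. In a position $v$ where $g$ suggests $y$, it enables $\Su$ and the event that leads to $y$. If the plant moves to a state other than $y$, then that state is in $U(x)$, and the move is recorded as overruling. If the plant moves to $y$, the supervisor chooses the move of player~1 itself. For $v\notin T_c$, it takes the first step of a fixed shortest $\to$-path to $T_c$. For $v\in T_c$, it waits and advances $c$ cyclically. Its behavior on inconsistent paths is irrelevant.

\substep\emph{Correctness.} An infinite consistent path is traced by a play under $g$. So some $j\in[1;m]$ is paid infinitely often while $R_j$ is visited finitely often. Each payment of $j$ needs a new visit to $G_j$, so the path satisfies $\FPS$.

A finite consistent path can be extended by taking the suggestion forever. The simulation then follows $\to$ and visits every $T_i$ infinitely often. If it visits $G_i$ infinitely often, the second alternative in the definition of $T_i$ never holds along this extension, so it visits $R_i$ infinitely often. The extension therefore satisfies $\FP$. This proves \eqref{eq:path:b}, and with it the non-emptiness in \eqref{eq:path:a}.
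\end{proof}

\begin{remark}
The proof uses the pairs of $\FP$ only for requests and those of $\FPS$ only for the token, and it needs no relation between the two. It applies to any obliging game with a strong Rabin condition of $m$ pairs and a weak Streett condition of $l\geq1$ pairs. One takes $U(q)=\emptyset$ at states of player~0 and $U(q)=\Succ(q)$ at states of player~1, and player~0 moves to the suggested state. The result is again a Rabin game of polynomial size, and gracious strategies with memory $l(l+2)(m+1)$.
\end{remark}

\subsection{Algorithm}

Problem~\ref{prob:string} can now be solved as follows.
\begin{compactenum}
\item Build a synthesis automaton as in Sec.~\ref{sec:real}.
\item Solve the Rabin game $H(M)$. If player~0 loses, there is no supervisor.
\item Otherwise, compute the sets $T_i$ and shortest paths to them by graph search, and form $\cf$ as in the proof of Thm.~\ref{thm:rabin}.
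\item Return $f$ from Lem.~\ref{lem:rename}. If a gracious strategy on $G(M)$ is wanted, it is given by \eqref{eq:link}.
\end{compactenum}

\smallskip
The game $H(M)$ has $O(n|\Sigma|m^2)$ vertices and $O(n|\Sigma|^2m^3)$ edges. A Rabin game with $N$ vertices, $E$ edges and $m$ pairs can be solved in time $\tilde O(EN(m!)^{1+o(1)})$, where $\tilde O$ hides polylogarithmic factors \cite{MST24}. Given the synthesis automaton, steps 2 and 3 thus take time
\[
\tilde O\bigl(n^2|\Sigma|^3(m!)^{1+o(1)}\bigr),
\]
and the supervisor has memory $O(l^2m)$. The bounds stated in \cite{MS23} are $O((n2^{|\Sc|}m^2m!\,2^{O(l)})^{2m+2})$ for time and $2m\cdot2^{O(l)}$ for memory. Part of the gain in time is due to the newer solver of \cite{MST24}. The size of the game and the memory bound come from Thm.~\ref{thm:rabin}.

\end{document}
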